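\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dens}{\mathsf{p}}

\begin{document}

\title{Optimal Code Sizes for Gaussian MIMO Bidirectional Broadcast Channels at Regular Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian MIMO bidirectional broadcast channel a relay serves two nodes, each of which knows the message meant for the other. Its capacity region is known. We study the largest weighted sum of the two logarithmic message sizes at block length $n$, for fixed positive average error probabilities with $\eps_1+\eps_2<1$. For positive weights whose optimal rate pair is strictly below both single-user capacities, we determine this sum up to $O(1)$. If the optimal covariance matrix is also unique and strictly complementary, as it is for almost all channel matrices, we determine the sum up to $o(1)$. Above an explicit error threshold it pays to abandon one node for a fixed fraction of the message pairs, which changes the $\sqrt n$ term. The constant term is given by a concave program over the fluctuations of the codeword Gram matrices.
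\end{abstract}

\section{Introduction}

Relays extend the range of wireless links, but a half-duplex relay needs separate channel uses to listen and to transmit. Bidirectional relaying recovers part of this loss. Two nodes first deliver their messages to the relay. The relay then sends one codeword, and each node decodes it with its own message as side information. This second phase is the bidirectional broadcast channel. When delay is limited, one wants to know how many messages it can carry at a given block length and given error probabilities.

For finite alphabets the capacity region is found in \cite{OSBB,Tun}, and a strong converse in \cite{BOSB}. Wyrembelski, Oechtering, Bjelakovi\'c, Schnurr, and Boche \cite{WOBSB} solved the Gaussian MIMO case. They showed that a rate pair is achievable exactly when one admissible covariance matrix $Q$ gives $R_k\le\log\det(I+H_kQH_k^H)$ for both nodes. We are not aware of an earlier second-order result for this channel.

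Second-order terms are known for single-user channels \cite{PPV}, for a class of compound discrete channels \cite{Pol}, for the Gaussian multiple access channel with degraded message sets \cite{ST}, and for the scalar Gaussian broadcast channel \cite{Tan}. Single-user constant terms are bounded in \cite{Mou,YKE}. For the scalar Gaussian channel, Taricco \cite{Tar} evaluates the constant of random spherical codes and proves a converse that exceeds it by Euler's constant $\gE$.

In this work, we refine the theorem of \cite{WOBSB}, in its weighted rate sum form, by three further terms. The result covers all positive error probabilities with $\eps_1+\eps_2<1$ and all boundary points strictly between the two single-user optima. The $\sqrt n$ and $\log n$ terms need no further assumption. The constant term needs a regularity condition that holds for almost all channels. The main difficulty is that the relay may give each message pair its own Gram matrix, and that each choice acts on both nodes. Large changes of the Gram matrix trade errors between the nodes and can alter the $\sqrt n$ term. Changes of relative size $n^{-1/2}$ carry information to both nodes and alter the constant.

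Several ideas come from earlier work. Shifts of the input composition by $n^{-1/2}$ appear in \cite{Pol,ST,Mou}. Giving up a fraction of the messages is familiar from compound channels \cite{AW} and from long-term power constraints \cite{YCDP}. Khan \cite{Khan} uses a Gaussian dither of the Gram matrix, with a similar concave program, for a mutual information problem in joint sensing and communication. Our converse uses a weighted net of output distributions as in \cite{TT}. It also uses a one-sided form of \v{S}id\'ak's inequality \cite{Sid}, based on the centering device of Mulgund \cite{Mul}.\footnote{\emph{Notation}: Logarithms are natural. $|\cdot|$ is the Frobenius norm. Hermitian matrices form a real Euclidean space with $\langle A,A'\rangle=\tr(AA')$; densities, covariance operators, and their traces and determinants refer to this structure. $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. $G_\Sigma$ is the density of a matrix with $n$ independent $\mathcal{CN}(0,\Sigma)$ columns. $D(\cdot\|\cdot)$ is relative entropy. The positive constants $c,C$ do not depend on $n$ and may change from line to line.}

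\section{Preliminaries}

The relay has $N_R$ antennas and node $k$ has $N_k$ antennas. Over $n$ channel uses node $k$ receives
\[
Y_k=H_kX+Z_k,\qquad k=1,2,
\]
where $X\in\mathbb C^{N_R\times n}$ and $Z_k$ has independent $\mathcal{CN}(0,1)$ entries. The noise variance is absorbed in $H_k$.

\begin{definition}
An \emph{$(M_1,M_2,n,\eps_1,\eps_2)$-code} assigns to every $v=(w_1,w_2)\in\cV=\{1,\dots,M_1\}\times\{1,\dots,M_2\}$ a codeword $X(v)$ with $|X(v)|^2\le nP$. Node 1 estimates $w_2$ from $(Y_1,w_1)$, and node 2 estimates $w_1$ from $(Y_2,w_2)$. Their error probabilities $\lambda_k(v)$ satisfy $\mu_k:=|\cV|^{-1}\sum_v\lambda_k(v)\le\eps_k$. We write $L_1=\log M_2$ and $L_2=\log M_1$.
\end{definition}

Fix weights $q_1,q_2>0$ and error probabilities $\eps_1,\eps_2>0$ with $\eps_1+\eps_2<1$. Let $L^*_n$ be the supremum of $q_1L_1+q_2L_2$ over all such codes of length $n$.

Let $\cG=\{Q\succeq0:\tr Q\le P\}$ and $C_k(Q)=\log\det(I+H_kQH_k^H)$. Let $Q^*$ maximize $R_\Sigma(Q)=\sum_kq_kC_k(Q)$ on $\cG$. By strict concavity of $\log\det$, the matrices $\Sigma_k=I+H_kQ^*H_k^H$ do not depend on the choice of $Q^*$. Put
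\[
C_k=\log\det\Sigma_k,\qquad J_k=I-\Sigma_k^{-1},\qquad V_k=\tr(I-\Sigma_k^{-2}),\qquad\sigma_k=q_k\sqrt{V_k}.
\]
We assume $C_1,C_2>0$ and number the nodes so that $\sigma_1\le\sigma_2$. The Karush-Kuhn-Tucker conditions read
\begin{equation}\label{eq:kkt}
\sum_kq_kH_k^H\Sigma_k^{-1}H_k=\omega I-\Psi,\qquad\Psi\succeq0,\qquad\Psi Q^*=0 .
\end{equation}
They give $\omega\tr Q^*=\sum_kq_k\tr J_k>0$, so $\omega>0$ and $\tr Q^*=P$.

\begin{definition}
The optimum is \emph{regular} if $Q^*$ is unique and $\rank Q^*+\rank\Psi=N_R$.
\end{definition}

\begin{definition}\label{def:p}
For $p\in[0,\eps_1)$ let
\[
\te_1=\frac{\eps_1-p}{1-p},\qquad\te_2=\frac{\eps_2}{1-p},\qquad z_k=\Phi^{-1}(\te_k).
\]
The \emph{abandoned fraction} is the $p$ that maximizes $\sigma_1z_1+\sigma_2z_2$.
\end{definition}

A maximizer exists because the objective tends to $-\infty$ as $p\to\eps_1$. It is unique by Lemma~\ref{lem:F} below. From now on $p,\te_k,z_k$ take these values.

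\section{Optimal Code Sizes}

We first define the constant term for a regular optimum. On Hermitian matrices consider the linear maps
\begin{align*}
\cL_k\Delta&=\Sigma_k^{-1/2}H_k\Delta H_k^H\Sigma_k^{-1/2},\\
\cK_kA&=A-J_kAJ_k-\langle J_k-J_k^2,A\rangle\,(J_k-J_k^2)/V_k .
\end{align*}
The proof of Lemma~\ref{lem:llt} shows that $\cK_k$ is positive definite. Let $\Pi$ be the projector onto $\ker Q^*$ and $Q^+$ the pseudoinverse of $Q^*$. Put
\[
\cT=\{\Delta=\Delta^H:\tr\Delta=0,\ \Pi\Delta\Pi=0\},\qquad\cT_t=\{\Delta\in\cT:q_1\tr\cL_1\Delta=t\}.
\]
By \eqref{eq:kkt}, $q_2\tr\cL_2\Delta=-t$ on $\cT_t$. Define a linear form $\ell$ and a self-adjoint operator $\cA$ on $\cT$, and numbers $d_k$, by
\begin{align*}
\ell(\Delta)&=\sum_k\frac{q_kz_k}{\sqrt{V_k}}\tr(\Sigma_k^{-2}\cL_k\Delta),\qquad
\langle\Delta,\cA\Delta\rangle=\sum_kq_k|\cL_k\Delta|^2+2\tr(\Psi\Delta Q^+\Delta),\\
d_k&=\log\frac{\sqrt{2\pi V_k}}{1-p}-\gE+\frac{z_k^2+(\tr J_k)^2}{2}-\frac{z_k^2-1}{6V_k}\tr(9J_k^2-10J_k^3+3J_k^4).
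\end{align*}
For every $t$ with $\cT_t\neq\emptyset$ let
\begin{align}
B(t)=\sum_kq_kd_k&+\max_{\Delta\in\cT_t}\Big[\ell(\Delta)-\tfrac12\langle\Delta,\cA\Delta\rangle\Big]\nonumber\\
&+\frac12\max_{\Omega}\Big[\sum_kq_k\log\det(\cK_k+\cL_k\Omega\cL_k^*)-\tr(\cA\Omega)\Big],\label{eq:B}
\end{align}
where $\Omega$ runs over the positive semidefinite operators on $\cT$ with range in $\cT_0$. Let $B^*=\max_tB(t)$. All these maxima exist because $\cA$ is positive definite (Lemma~\ref{lem:geo}).

\begin{theorem}\label{thm}
Let $q_1,q_2>0$, $\eps_1,\eps_2>0$, and $\eps_1+\eps_2<1$. Assume that $C_1,C_2>0$, and that $p=0$ or $C_2<\max_{\cG}C_2(Q)$. Put
\[
\bar L_n=\sum_{k=1}^2q_k\Big(nC_k+\sqrt{nV_k}\,z_k+\tfrac12\log n\Big).
\]
\begin{enumerate}
\item[(i)] $L_n^*=\bar L_n+O(1)$.
\item[(ii)] If the optimum is regular, then $L_n^*=\bar L_n+B^*+o(1)$.
\item[(iii)] Suppose in addition that $\cT\ne\cT_0$. Let $t\in\mathbb R$, and prescribe any sequence of sizes $M_2$ with
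\[
L_1=nC_1+\sqrt n\big(\sqrt{V_1}z_1+t/q_1\big)+o(\sqrt n).
\]
Then the largest possible $M_1$ satisfies $q_1L_1+q_2L_2=\bar L_n+B(t)+o(1)$.
\end{enumerate}
\end{theorem}

The assumptions on $C_1,C_2$ hold whenever $C_k<\max_\cG C_k(Q)$ for both $k$. Indeed, if one $C_k$ vanished, then $Q^*$ would maximize the other. The leading term $nR_\Sigma(Q^*)$ is the weighted rate sum of \cite{WOBSB}. Part (iii) gives one message size as a function of the other, up to a factor $1+o(1)$.

Three lemmas serve both directions of the proof. To $Q\in\cG$ and $n$ we associate
\begin{equation}\label{eq:local}
\Delta=\sqrt n(Q-Q^*),\quad\delta_k=\cL_k\Delta,\quad\rho=-\sqrt n\sum_kq_k\tr\delta_k,\quad\Lambda=n\big(R_\Sigma(Q^*)-R_\Sigma(Q)\big),
\end{equation}
and $\delta=(\delta_1,\delta_2)$. For a codeword $X$ we take $Q=XX^H/n$.

\begin{lemma}\label{lem:geo}
We have $\rho\ge0$ and $\Lambda\ge\rho+c|\delta|^2$. For a regular optimum the following also hold.
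\begin{enumerate}
\item[(a)] $\cA$ is positive definite and $|\Delta|^2\le C\Lambda$.
\item[(b)] Every finite limit of $(\Delta,\rho)$ as $n\to\infty$ satisfies $\Delta\in\cT$ and $\rho\ge\tr(\Psi\Delta Q^+\Delta)$.
\item[(c)] For $\Delta$ in a bounded subset of $\cT$ and large $n$ there is $Q_n(\Delta)\in\cG$, continuous in $\Delta$, such that uniformly $\sqrt n(Q_n(\Delta)-Q^*)=\Delta+O(n^{-1/2})$ and the associated $\rho$ tends to $\tr(\Psi\Delta Q^+\Delta)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:kkt}, $\rho=n\omega(P-\tr Q)+n\tr(\Psi Q)\ge0$. Also
\[
\Lambda-\rho=n\sum_kq_k\big[\tr(\delta_k/\sqrt n)-\log\det(I+\delta_k/\sqrt n)\big]\ge c|\delta|^2,
\]
since $\delta/\sqrt n$ is bounded.

Now assume regularity and write matrices in blocks with respect to $\ran Q^*\oplus\ker Q^*$. Then $\Psi_{22}\succ0$, so $|\Delta_{12}|^2+|\Delta_{22}|^2\le nP\tr Q_{22}\le C\rho$. Suppose that $\Delta'$ is supported on $\ran Q^*$ and $\cL_1\Delta'=0$, $\cL_2\Delta'=0$. Then $\tr\Delta'=0$ by \eqref{eq:kkt}, so $Q^*+s\Delta'$ is a maximizer for small $s$. Hence $\Delta'=0$. This injectivity gives $|\Delta_{11}|\le C(|\delta|+|\Delta_{12}|+|\Delta_{22}|)$ and both claims in (a).

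If $\rho$ is bounded, then $\tr\Delta$ and $\Delta_{22}$ are $O(n^{-1/2})$. The Schur complement inequality $nQ_{22}\succeq\Delta_{21}Q_{11}^{-1}\Delta_{12}$ then gives (b). For (c), add $n^{-1}\Delta_{21}(Q^*_{11}+\Delta_{11}/\sqrt n)^{-1}\Delta_{12}$ to the lower right block of $Q^*+\Delta/\sqrt n$. The result is positive semidefinite with trace $P+O(1/n)$. Rescale it to trace $P$.
\end{IEEEproof}

Let $\psi_k$ be the standard Gaussian density on Hermitian $N_k\times N_k$ matrices. Let $\Xi_k$ be an independent Gaussian Hermitian matrix with mean $\nu_k=z_k(J_k-J_k^2)/\sqrt{V_k}$ and covariance $\cK_k$. Put
\[
f_k=\frac{\varphi(z_k)}{\sqrt{V_k}},\qquad\kappa_k=\tr(4J_k^3-6J_k^2),\qquad
\chi_k(\delta_k)=\frac{z_k\tr(\Sigma_k^{-1}\delta_k)}{\sqrt{V_k}}+\frac{\kappa_k(z_k^2-1)}{6V_k}.
\]
For a square-integrable random $\delta_k$, let $r_k$ be the density of $\delta_k+\Xi_k$ and define
\begin{equation}\label{eq:thetak}
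\theta_k=\E\chi_k(\delta_k)-\gE-D(r_k\|\psi_k).
\end{equation}

\begin{lemma}\label{lem:var}
The quantity $\theta_k$ is bounded above, uniformly in the law of $\delta_k$. For a regular optimum,
\[
\sup\Big[\sum_kq_k\theta_k-\E\tr(\Psi\Delta Q^+\Delta)\Big]=B(t)+\sum_kq_k\log\big((1-p)f_k\big),
\]
where the supremum is over square-integrable random $\Delta\in\cT_t$ and $\delta_k=\cL_k\Delta$. Bounded $\Delta$ give the same supremum.
\end{lemma}
\begin{IEEEproof}
Let $\delta_k$ have mean $\bar\delta_k$ and covariance $\Omega_k$. The Gaussian law maximizes entropy, so
\[
2D(r_k\|\psi_k)\ge|\bar\delta_k+\nu_k|^2+\tr(\cK_k+\Omega_k)-N_k^2-\log\det(\cK_k+\Omega_k),
\]
with equality for Gaussian $\delta_k$. The right side is at least $|\bar\delta_k+\nu_k|^2$ and $\chi_k$ is affine, which proves the first claim. Now insert
\[
\tr\cK_k=N_k^2-(\tr J_k)^2-|J_k-J_k^2|^2/V_k,\qquad J_k-J_k^2=\Sigma_k^{-1}-\Sigma_k^{-2},
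\]
and $3|J_k-J_k^2|^2-\kappa_k=\tr(9J_k^2-10J_k^3+3J_k^4)$. This gives
\[
\theta_k-\log\big((1-p)f_k\big)\le d_k+\frac{z_k\tr(\Sigma_k^{-2}\bar\delta_k)}{\sqrt{V_k}}-\frac{|\bar\delta_k|^2+\tr\Omega_k}2+\frac12\log\det(\cK_k+\Omega_k).
\]
The mean of $\Delta$ is an arbitrary point of $\cT_t$, and its covariance $\Omega$ is arbitrary with range in $\cT_0$. Summing over $k$ yields \eqref{eq:B}, attained by a Gaussian $\Delta$.

Finally, condition this $\Delta$ on a large ball. The new densities converge pointwise to $r_k$ and are at most $2r_k$. The moments and the relative entropies therefore converge by dominated convergence.
\end{IEEEproof}

We use two classical facts \cite[Chs.~V, VI]{Pet} about the distribution function $F_n$ of a standardized sum of $n$ independent copies of a standardized variable $\mathsf X$. The first is the nonuniform Berry-Esseen bound
\begin{equation}\label{eq:BE}
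|F_n(x)-\Phi(x)|\le C\,\E|\mathsf X|^3\,n^{-1/2}(1+|x|)^{-3}.
\end{equation}
The second is the Edgeworth expansion $F_n(x)=\Phi(x)-\E\mathsf X^3(x^2-1)\varphi(x)/(6\sqrt n)+O(1/n)$. It is uniform in $x$, and over any family with bounded fourth moments whose characteristic functions stay uniformly below one in modulus outside each neighborhood of zero.

For a received signal $S=H_kX$ and an output $Y$ define
\[
\imath_k(S,Y)=\log\frac{G_I(Y-S)}{G_{\Sigma_k}(Y)},\qquad T_k(Y)=\frac{\Sigma_k^{-1/2}YY^H\Sigma_k^{-1/2}-nI}{\sqrt n}.
\]

\begin{lemma}\label{lem:llt}
Let $Y=S+Z$, $T=T_k(Y)$, and $U=(\imath_k(S,Y)-nC_k)/\sqrt n-\tr\delta_k$. For fixed $R$, the following hold as $n\to\infty$, uniformly over codewords with $|\delta_k|\le R$.
\begin{enumerate}
\item[(a)] $(U,T-\delta_k)$ has a continuous density $\dens_n$ that converges uniformly to a Gaussian density $\dens$. The section $\dens(z_k\sqrt{V_k},\cdot)$ is $f_k$ times the density of $\Xi_k$.
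\item[(b)] $\E e^{|T|}\le C$ and $\sup_u\int e^{|A|}\dens_n(u,A)\,dA\le C$.
\item[(c)] If $u\to z_k\sqrt{V_k}$, then $\Prob[U\le u]=\Phi(u/\sqrt{V_k})-f_k\chi_k(\delta_k)/\sqrt n+o(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\zeta=(|Z|^2-nN_k)/\sqrt n$ and $\Upsilon=(SZ^H+ZS^H+ZZ^H-nI)/\sqrt n$. Then $T-\delta_k=\Sigma_k^{-1/2}\Upsilon\Sigma_k^{-1/2}$ and $U=\tr(\Sigma_k^{-1}\Upsilon)-\zeta$. For a scalar $\mathsf Z\sim\mathcal{CN}(0,1)$ and real $b$,
\begin{equation}\label{eq:cf}
\E e^{ib|\mathsf Z|^2+2i\operatorname{Re}(\bar a\mathsf Z)}=(1-ib)^{-1}e^{-|a|^2/(1-ib)}.
\end{equation}
Apply this in an eigenbasis of $A'=sI+A$. It shows that $s\zeta+\langle A,\Upsilon\rangle$ is asymptotically centered normal with variance $|A'|^2+2\tr(A(\Sigma_k-I)A)$. This quadratic form is positive definite because $\Sigma_k\ne I$. Since $|AS|\ge(|s|-|A'|)|S|$ and $|S|^2\ge cn$, it also shows that
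\[
\big|\E e^{is\zeta+i\langle A,\Upsilon\rangle}\big|\le\Big(1+\frac{|A'|^2}n\Big)^{-n/2}\exp\Big(-c\,\frac{(|s|-|A'|)_+^2}{1+|A'|^2}\Big).
\]
The bound decreases in $n$ and is integrable in $(s,A')$ for $n\ge N_k^2+2$. Fourier inversion gives uniform convergence of the densities. In the limit, $U$ has variance $V_k$, $T$ has covariance $A\mapsto A-J_kAJ_k$, and their cross-covariance is $J_k-J_k^2$. Gaussian conditioning proves (a) and $\cK_k\succ0$.

For (b), fix a Hermitian $A$. The real-exponent form of \eqref{eq:cf} shows that $\E e^{\langle A,T\rangle}$ is bounded. After tilting by $e^{\langle A,T\rangle}$, the columns of $Z$ are independent Gaussian vectors with covariance $I+O(n^{-1/2})$. The quadratic part of $U$ is $-\tr(J_kZZ^H)/\sqrt n$ with $J_k\neq0$. By \eqref{eq:cf}, the tilted characteristic function of $U$ is at most $(1+cs^2/n)^{-n/2}$ in modulus, so the tilted density of $U$ is bounded. Now (b) follows because $e^{|T|}$ is bounded by a finite sum of terms $e^{\langle A,T\rangle}$.

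For (c), diagonalize $\Sigma_k$. Then $\imath_k$ is a sum of independent terms, one for each row, and the law of each depends only on the norm of that row of $S$. Replacing each row of $S$ by a constant row of the same norm turns $\imath_k$ into a sum of $n$ i.i.d.\ variables. By \eqref{eq:cf}, the Edgeworth expansion applies uniformly, and $U$ has mean zero, variance $V_k+2\tr(\Sigma_k^{-1}\delta_k)/\sqrt n$, and third cumulant $(\kappa_k+o(1))/\sqrt n$. This gives (c).
\end{IEEEproof}

\subsection{Proof of Achievability}

For (i), take $\Delta=0$ and $Q_n(0)=Q^*$. For (ii) and (iii), take a bounded random $\Delta\in\cT_t$ and $Q_n$ from Lemma~\ref{lem:geo}. Let $r_k$ and $\theta_k$ belong to $\delta_k=\cL_k\Delta$. Let $\delta_{k,n}$ and $\rho_n$ be the quantities \eqref{eq:local} of $Q_n(\Delta)$. Fix $\eta>0$ and define the message sizes by
\begin{equation}\label{eq:size}
h_k:=L_k+\log\frac{(1-p)f_k}{\sqrt n}=nC_k+\sqrt{nV_k}\,z_k+\sqrt n\,\E\tr\delta_{k,n}+\theta_k-\eta .
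\end{equation}
Rounding $e^{L_k}$ to an integer changes $h_k$ by $o(1)$.

\subsubsection{Random codebook generation and encoding}
The codewords are drawn independently. With probability $1-p$ a message pair is \emph{ordinary}. Its codeword is then $\sqrt n\,Q_n(\Delta)^{1/2}O$, with a fresh copy of $\Delta$ and an independent, uniformly distributed $N_R\times n$ matrix $O$ with orthonormal rows.

With probability $p$ the pair is \emph{special}. If $p>0$, our assumption provides $Q^\sharp\succeq0$ with $\tr Q^\sharp<P$ and $C_2(Q^\sharp)>C_2$. A special codeword has independent $\mathcal{CN}(0,Q^\sharp)$ columns. As in \cite{WOBSB}, the relay sends zero instead if this codeword violates the power constraint.

\subsubsection{Decoding}
Node 1 uses maximum likelihood decoding among the ordinary codewords that agree with $w_1$. Node 2 first decides whether the pair is ordinary or special, according to whether $Y_2Y_2^H/n$ is closer to $\Sigma_2$ or to $I+H_2Q^\sharp H_2^H\ne\Sigma_2$. This step is omitted if $p=0$. It then uses maximum likelihood decoding among the codewords of that class that agree with $w_2$.

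\subsubsection{Analysis of the probability of error}
By Chebyshev's inequality, a wrong class decision and a power violation each have probability $O(1/n)$. Within the special class, the error probability of node 2 is at most $1/n$ plus the probability that the Gaussian information density is below $L_2+\log n$. This is also $O(1/n)$, since $C_2(Q^\sharp)>C_2$.

Now let the pair be ordinary, and consider decoding within that class at node $k$. Write $\imath$ and $T$ for the values of $\imath_k$ and $T_k$. Let $\bar\dens_n$ be the density of $((\imath-h_k)/\sqrt n,T)$. Since $\tr\delta_k$ is deterministic, $\tr\delta_{k,n}-\E\tr\delta_{k,n}=O(n^{-1/2})$. Lemma~\ref{lem:llt} thus shows that $\bar\dens_n$ is bounded, that $\bar\dens_n(s/\sqrt n,T)\to f_kr_k(T)$ for fixed $s$, and that
\begin{equation}\label{eq:thr}
\Prob[\imath\le h_k]=\te_k+\frac{f_k}{\sqrt n}\big(\theta_k-\eta-\E\chi_k(\delta_k)+o(1)\big).
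\end{equation}

Let $\psi_{k,n}$ be the density of $T_k(Y)$ under $G_{\Sigma_k}$. It is a rescaled Wishart density, proportional to $\det(I+T/\sqrt n)^{n-N_k}e^{-\sqrt n\tr T}$. Taylor expansion and the central limit theorem give $\psi_{k,n}\to\psi_k$ pointwise, and $\psi_{k,n}(T)\ge ce^{-|T|^2}$ for $|T|\le n^{1/4}$.

For an independent ordinary signal $\bar S$ and a given $Y$ put
\[
m_n(s,T)=(1-p)e^{L_k}\,\Prob[\imath_k(\bar S,Y)\ge h_k+s].
\]
By unitary invariance this depends on $Y$ only through $T=T_k(Y)$. The law of $(\bar S,Y)$ with independent $Y\sim G_{\Sigma_k}$ has density $e^{-\imath}$ with respect to the joint law of signal and output. Hence, for almost all $T$,
\[
m_n(s,T)=\frac1{f_k\psi_{k,n}(T)}\int_s^\infty e^{-s'}\,\bar\dens_n(s'/\sqrt n,T)\,ds'\;\longrightarrow\;e^{-s}\,\frac{r_k(T)}{\psi_k(T)} .
\]
The competing codewords are independent, and $(1-m/M)^M\ge e^{-m}-1/M$ for $0\le m\le M$. The error probability is therefore at most
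\[
e^{-L_k}+\Prob[\imath\le h_k]+\frac1{\sqrt n}\iint\big(1-e^{-m_n(s,T)}-1_{\{s\le0\}}\big)\,\bar\dens_n(s/\sqrt n,T)\,dT\,ds .
\]
For $s\le0$ the integrand is nonpositive, so Fatou's lemma bounds the limit superior. For $s>0$ discard the event $|T|>n^{1/4}$, which has probability $o(n^{-1/2})$. On the rest, $m_n\le Ce^{-s+|T|^2}$. Splitting at $|T|^2=s/2$ and using Lemma~\ref{lem:llt}(b) bounds the inner integral by $C(e^{-s/2}+e^{-\sqrt{s/2}})$. The inner integral converges for each $s$ by the same lemma, so dominated convergence applies.

The standard Gumbel law has mean $\gE$, so $\int(1-\exp(-ae^{-s})-1_{\{s\le0\}})\,ds=\gE+\log a$ for $a>0$. The double integral thus has limit superior at most $f_k(\gE+D(r_k\|\psi_k))$. By \eqref{eq:thetak} and \eqref{eq:thr}, the error probability for an ordinary pair is at most $\te_k-(\eta f_k+o(1))/\sqrt n$.

\subsubsection{One codebook for both nodes}
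We have $\eps_1=p+(1-p)\te_1$ and $\eps_2=(1-p)\te_2$. Hence $\E\mu_k\le\eps_k-c\eta/\sqrt n$ for large $n$. The error $\mu_1$ is an average of $M_1$ independent variables in $[0,1]$, one for each $w_1$. Likewise $\mu_2$ is an average of $M_2$ such variables. Both sizes grow exponentially. By Chebyshev's inequality, some codebook has $\mu_1\le\eps_1$ and $\mu_2\le\eps_2$.

\subsubsection{Achievable sizes}
By \eqref{eq:size},
\[
q_1L_1+q_2L_2=\bar L_n-\E\rho_n+\sum_kq_k\big[\theta_k-\eta-\log((1-p)f_k)\big]+o(1).
\]
This proves the lower bound in (i). With Lemmas~\ref{lem:geo}(c) and~\ref{lem:var} and $\eta\to0$, it proves the lower bound in (ii).

For (iii), choose $\Delta'\in\cT_1$ and use $Q_n(\Delta+s_n\Delta')$. Then $\sqrt n\,\E\tr\delta_{1,n}=\sqrt n(t+s_n)/q_1+O(1)$, and this quantity is continuous in $s_n$. By the intermediate value theorem, some $s_n\to0$ makes \eqref{eq:size} equal the prescribed $L_1$. None of the limits above changes. \hfill$\blacksquare$

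\subsection{Proof of Converse}

We need a sharp bound for codewords with bounded $\delta$ and a coarse bound for all the others. The sharp bound rests on the next lemma. Mulgund \cite{Mul} derives orthant bounds of this type with the same one-dimensional centering. We include a direct proof of the form we need.

\begin{lemma}\label{lem:sidak}
Let $\mathsf X_1,\dots,\mathsf X_M$ be jointly Gaussian with standard normal marginals. If $a_*$ exceeds an absolute constant and all $a_i\ge a_*$, then
\[
\Prob[\mathsf X_i\le a_i\text{ for all }i]\ge\exp\Big(-(1+e^{-a_*})\sum_i\bar\Phi(a_i)\Big).
\]
\end{lemma}
\begin{IEEEproof}
Write $\mathsf X_i=\langle u_i,\mathsf Z\rangle$ with unit vectors $u_i$ and a real standard Gaussian vector $\mathsf Z$. Let $\mathcal P_j=\bigcap_{i\le j}\{\langle u_i,\cdot\rangle\le a_i\}$ and
\[
m_j=\min_\vartheta\E\big[e^{\langle\vartheta,\mathsf Z\rangle};\,\mathsf Z\in\mathcal P_j\big].
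\]
The minimum is attained at some $\vartheta_j$ because $0$ is interior to $\mathcal P_j$. We have $m_0=1$ and $m_M\le\Prob[\mathsf Z\in\mathcal P_M]$.

Fix $j$ and put $a=a_j$. Choose $b\in[a-1,a]$ with $b+\varphi(b)/\Phi(b)=a$. We claim that $m_j\ge\Phi(b)m_{j-1}$. Restrict the law of $\mathsf Z$ to $\mathcal P_{j-1}$ and weight it by $e^{\langle\vartheta_j,\mathsf Z\rangle}/m_j$. Let $r$ be the density of $\mathsf X_j$ under this finite measure. Then $\int r\ge m_{j-1}/m_j$. On $(-\infty,a]$, $r$ has mass one, and it has first moment zero by the optimality of $\vartheta_j$. The function $r_0(x)=\varphi(x-a+b)/\Phi(b)$ has the same two properties. By Pr\'ekopa's theorem that marginals preserve log-concavity, $r/r_0$ is log-concave.

Suppose $r>r_0$ at some point beyond $a$. Since $\{r\ge r_0\}$ is an interval, $r-r_0$ changes sign at most once on $(-\infty,a]$. The two moment conditions then force $r=r_0$ almost everywhere on this half-line. Log-concavity now gives $r\le r_0$ everywhere, a contradiction. Thus $r\le r_0$ beyond $a$. It follows that $\int r\le\int r_0=1/\Phi(b)$, which proves the claim.

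Finally, $a-b\le2\varphi(a-1)$, and $\varphi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$. For large $a$ we get
\[
-\log\Phi(b)\le\bar\Phi(a)\,e^{(a+1)(a-b)}/\Phi(b)\le(1+e^{-a})\bar\Phi(a).
\]
Multiplying the bounds for $j=1,\dots,M$ completes the proof.
\end{IEEEproof}

Let $\Gamma$ be the sum of a standard exponential and a standard Gumbel variable, independent of each other and of everything else. Then $\E\Gamma=1+\gE$.

\begin{lemma}\label{lem:sharp}
Fix $k$, $R$, and a bounded Lipschitz function $g$ with $\int e^g\psi_k=1$. There is a sequence $\eta_n\to0$ with the following property. Let $S_1,\dots,S_M$ be received signals of codewords with $|\delta_k|\le R$, and let $\mathcal D_1,\dots,\mathcal D_M$ be disjoint decoding sets. Let $\Prob_i$ refer to $Y=S_i+Z$. Then for every $h$,
\[
\sum_i\Prob_i[Y\notin\mathcal D_i]\ge\sum_i\Big(\Prob_i\big[\imath_k(S_i,Y)\le h+g(T_k(Y))+\Gamma-\eta_n\big]-\frac{\eta_n}{\sqrt n}\Big)-(1+\eta_n)e^h .
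\]
\end{lemma}
\begin{IEEEproof}
Let $\tau=n^{-3/4}$. Give the decoder two observations with independent noises,
\[
Y'=\sqrt{1-\tau}\,S+Z',\qquad Y''=\sqrt\tau\,S+Z''.
\]
The combination $Y=\sqrt{1-\tau}\,Y'+\sqrt\tau\,Y''$ is the original output, and the orthogonal combination is independent noise. Put $\Sigma'=I+(1-\tau)(\Sigma_k-I)$, $E=(\Sigma_k-I)\Sigma'^{-1}$, and $\hat S=\sqrt{1-\tau}\,EY'$. We use the reference measure with density
\[
G_{\Sigma'}(Y')\,e^{g(T_k(Y'))}\,G_I(Y''-\sqrt\tau\hat S).
\]
Its mass tends to one by the central limit theorem, since $\tau\sqrt n\to0$. Let $\jmath_i$ be the log-likelihood ratio of $(Y',Y'')$ under $\Prob_i$ against this measure. Let $\jmath_i'$ be that of $Y'$ alone, and put $v_i=2\tau|S_i-\hat S|^2$.

We first compare $\jmath_i$ with $\imath_k$. A signal with independent $\mathcal{CN}(0,\Sigma_k-I)$ columns gives $(Y',Y'')$ the density $G_{\Sigma'}(Y')G_{I+\tau E}(Y''-\sqrt\tau\hat S)$. The log-likelihood ratio of $\Prob_i$ against this density is $\imath_k(S_i,Y)$. With $\tilde Z=Y''-\sqrt\tau\hat S$ we obtain
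\[
\jmath_i=\imath_k(S_i,Y)-g(T_k(Y'))-n\log\det(I+\tau E)+\tr\big[(I-(I+\tau E)^{-1})\tilde Z\tilde Z^H\big].
\]
Outside an event of $\Prob_i$-probability $O(1/n)$, the matrices $S_iZ'^H$, $S_iZ''^H$, $Z'Z''^H$, $Z'Z'^H-nI$, and $Z''Z''^H-nI$ have norm at most $\sqrt n\log n$. Then $\tilde Z\tilde Z^H=nI+O(\sqrt n\log n)$ and $YY^H-Y'Y'^H=O(n^{1/4})$. Also $|S_i-\hat S|^2\ge n\tr E^2-o(n)$. Outside that event we therefore have, uniformly,
\begin{equation}\label{eq:good}
\jmath_i=\imath_k(S_i,Y)-g(T_k(Y))+o(1),\qquad v_i\ge cn^{1/4}.
\end{equation}

The sum of the success probabilities is at most the reference integral of $e^{\max_i\jmath_i}$. Given $Y'$, the $\jmath_i$ are jointly Gaussian under the reference measure, with means $\jmath_i'-v_i/2$ and variances $v_i$. For a level $s$ put $a_i=(s-\jmath_i'+v_i/2)/\sqrt{v_i}$ and $m=\sum_i\bar\Phi(a_i)$. Apply Lemma~\ref{lem:sidak} to the indices with $a_i\ge\log n$ and the union bound to the others. The conditional probability of $\max_i\jmath_i>s$ is then at most $1-e^{-m}+m/n+\sum_{a_i<\log n}\bar\Phi(a_i)$. Bounding $1-e^{-m}$ by its tangent at $\lambda=e^{h-s}$ gives the upper bound
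\[
(1-e^{-\lambda}-\lambda e^{-\lambda})+e^{-\lambda}m+\frac mn+\sum_{i:\,a_i<\log n}\bar\Phi(a_i).
\]
Multiply by $e^s$, and integrate over $s$ and over the reference measure of $Y'$. The four terms contribute as follows.
\begin{itemize}
\item The first gives $(1+o(1))e^h$, since $\int_0^\infty(1-e^{-\lambda}-\lambda e^{-\lambda})\lambda^{-2}d\lambda=1$.
\item The second gives $\sum_i\E_i\int_0^\infty e^{-u}\exp(-e^{h+u-\jmath_i})\,du=\sum_i\Prob_i[\jmath_i>h+\Gamma]$, by a change of measure and the substitution $s=\jmath_i-u$.
\item The third gives $M/n$, since $\int e^s\bar\Phi(a_i)\,ds=e^{\jmath_i'}$.
\item The fourth gives at most $\sum_i\E_i\min\{1,e^{\sqrt{v_i}\log n-v_i/2}\}$, which is $O(M/n)$ by \eqref{eq:good}.
\end{itemize}
Inserting \eqref{eq:good} in the second contribution proves the lemma.
\end{IEEEproof}

Next we describe how errors can be traded between the nodes. Put
\[
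\alpha_k=\frac{\sigma_k}{\varphi(z_k)}=\frac{q_k}{f_k},\qquad\beta_k=\alpha_k-\alpha_1\te_1-\alpha_2\te_2,\qquad
F(y)=\sum_k\alpha_k\Big[\Phi\Big(z_k+\frac{y_k}{\sigma_k}\Big)-\te_k\Big].
\]
The objective in Definition~\ref{def:p} has derivative $-\beta_1/(1-p)$. Every maximizer therefore satisfies $\beta_1\ge0$ and $p\beta_1=0$.

\begin{lemma}\label{lem:F}
Let $p\in[0,\eps_1)$ satisfy $\beta_1\ge0$ and $p\beta_1=0$. Then $p$ is the only maximizer, $\sum_k\alpha_k\eps_k=\sum_k\alpha_k\te_k$, and $\beta_2>0$. If $\beta_1=0$, then $\sigma_1<\sigma_2$. For every $\xi>0$ there is $c_\xi>0$ such that
\begin{equation}\label{eq:F}
F(y)\ge c_\xi\min\{1,\,y_1^2+y_1+y_2\}\qquad\text{if }y_1\le\xi\text{ and }y_1+y_2\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\sum_k\alpha_k(\eps_k-\te_k)=p\beta_1=0$. From $\te_1+\te_2<1$ we get $z_1<-z_2$. Since $\Phi/\varphi$ is increasing,
\[
\beta_2=\sigma_2\Phi(-z_2)/\varphi(z_2)-\sigma_1\Phi(z_1)/\varphi(z_1)>0.
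\]
Let $F_0(s)=F(s,-s)$. Then $F_0(0)=0$, $F_0(\infty)=\beta_1$, and $F_0(-\infty)=\beta_2$. The derivative $F_0'(s)$ has the sign of $s(a_0-a_1s)$, where
\[
a_0=-z_1/\sigma_1-z_2/\sigma_2=F_0''(0),\qquad a_1=(\sigma_1^{-2}-\sigma_2^{-2})/2\ge0.
\]
If $a_1=0$, then $a_0>0$ and hence $\beta_1>0$. If $a_1>0$ and $a_0\le0$, then $F_0$ decreases strictly on $(0,\infty)$, contrary to $\beta_1\ge0$. So $a_0>0$ in all cases. Thus $F_0$ decreases on $(-\infty,0)$, then increases, and finally may decrease strictly to $\beta_1\geq0$. Hence $F_0(s)\ge c_\xi\min\{1,s^2\}$ for $s\le\xi$.

For $y_1+y_2\ge0$ the difference $F(y)-F_0(y_1)$ is nonnegative. It is at least $c\min\{1,y_1+y_2\}$ if $|y_1|\le1$. This proves \eqref{eq:F}.

Finally, let $p'$ have an objective value at least that of $p$, and put $y_k=\sigma_k(z_k'-z_k)$. Then $y_1+y_2\ge0$ and $0=\sum_k\alpha_k(\eps_k-\te_k)=p'\beta_1+(1-p')F(y)$. By \eqref{eq:F}, $y=0$ and so $p'=p$.
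\end{IEEEproof}

Now suppose that, for some real $\theta$ and infinitely many $n$, there are codes with
\begin{equation}\label{eq:hyp}
q_1L_1+q_2L_2\ge\bar L_n+\theta-\sum_kq_k\log\big((1-p)f_k\big).
\end{equation}
We have to bound $\theta$. Choose $h_k\le L_k+\log((1-p)f_k/\sqrt n)$, with equality for $k=1$, such that
\[
h_k=nC_k+\sqrt n\big(\sqrt{V_k}z_k+t_{k,n}/q_k\big),\qquad t_{1,n}+t_{2,n}=\theta/\sqrt n .
\]
Let $v$ be uniform on $\cV$, so that $Q$ and the quantities \eqref{eq:local} of the codeword $X(v)$ are random variables. Define
\[
y_k=t_{k,n}-\sqrt n\,q_k\big(C_k(Q)-C_k\big),\qquad\Theta=\Lambda+\sqrt n\,y_1^2 .
\]
Then $y_1+y_2=(\theta+\Lambda)/\sqrt n$.

\begin{lemma}\label{lem:coarse}
For every $b\ge0$ there are numbers $\hat\lambda_k(v)\in[0,1]$ such that
\begin{equation}\label{eq:coarse}
\E[\lambda_k-\hat\lambda_k;\,v\in\mathcal U]\ge-Ce^{-b}/\sqrt n\qquad\text{for all }\mathcal U\subset\cV .
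\end{equation}
Put $W=\sqrt n\sum_k\alpha_k(\hat\lambda_k-\te_k)$. For all large $\xi$ and $n\ge n(\xi,b)$:
\begin{enumerate}
\item[(a)] If $y_1\le\xi$, then $W\ge c_\xi\min\{\sqrt n,\Theta\}-C_{\xi,b}$.
\item[(b)] If $y_1>\xi$, then $W\ge-C/\xi$ and $\hat\lambda_1\ge1-C/\xi$.
\end{enumerate}
Here $C$ does not depend on $b$ or $\xi$. Moreover, $\hat\lambda_k\to\te_k$ uniformly on $\{\Theta\le R\}$ for each $R$.
\end{lemma}
\begin{IEEEproof}
Partition the space of $\delta_k$ into unit cubes. In each cube that contains a value arising from $\cG$, choose one such value $\hat\delta$. Let $\hat\Sigma=\Sigma_k+\Sigma_k^{1/2}\hat\delta\,\Sigma_k^{1/2}/\sqrt n$. For a codeword in that cube put
\[
\hat\imath=\log\frac{G_I(Y-S)}{G_{\hat\Sigma}(Y)},\qquad\hat\lambda_k(v)=\Prob\big[\hat\imath\le h_k-b-|\hat\delta|\big].
\]
If $\mathcal D_v$ is the decoding set, then $\lambda_k(v)\ge\hat\lambda_k(v)-e^{h_k-b-|\hat\delta|}\int_{\mathcal D_v}G_{\hat\Sigma}$. The sets $\mathcal D_v$ are disjoint for fixed side information. The sum of $e^{-|\hat\delta|}$ over the cubes is bounded, and $e^{h_k-L_k}\le C/\sqrt n$. This proves \eqref{eq:coarse}.

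As in Lemma~\ref{lem:llt}(c), $\hat\imath$ has the law of a sum of $n$ i.i.d.\ variables with bounded moments. Its mean is $nC_k(Q)+O(1)$, because $\hat\Sigma$ is within $O(n^{-1/2})$ of $I+H_kQH_k^H$. Its variance is $nV_k+O(\sqrt n(1+|\delta|))$. Since $|\delta|=O(\sqrt n)$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\hat\lambda_k\ge1-C/y_k^2\qquad\text{if }y_k\ge C .
\end{equation}
This proves the second claim in (b).

Suppose $|\delta|>n^{2/5}$. Then $\Lambda\ge cn^{4/5}$, so $y_k\ge cn^{3/10}$ for some $k$. By \eqref{eq:cheb}, $W\ge\sqrt n\beta_k-o(1)$. This gives (b). It also gives (a), since $y_1\le\xi$ forces $k=2$, and $\beta_2>0$.

Suppose $|\delta|\le n^{2/5}$. By \eqref{eq:BE},
\[
|\hat\lambda_k-\Phi(z_k+y_k/\sigma_k)|\le C(1+b+|\delta|)/\sqrt n .
\]
This proves the last claim of the lemma. The function $F$ is Lipschitz, so applying \eqref{eq:F} at $(y_1,y_2-\theta/\sqrt n)$ gives $W\ge c_\xi\min\{\sqrt n,\Theta\}-C(1+b+|\delta|)$. As $|\delta|\le\min\{n^{2/5},C\sqrt\Theta\}$, (a) follows with a smaller $c_\xi$.

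It remains to bound $W$ for $y_1>\xi$. If $\beta_1>0$, then \eqref{eq:cheb} gives $W\ge0$ for large $\xi$. If $\beta_1=0$, then $\sigma_1<\sigma_2$ and $\alpha_2>\alpha_1=\sum_k\alpha_k\te_k$. The standardized thresholds that define $\hat\lambda_k$ are $x_k=(1+o(1))(z_k+y_k/\sigma_k)+o(1)$. Since $y_2\ge-y_1-o(1)$ and $\sigma_1<\sigma_2$, we have $x_2\ge-x_1$ for large $\xi$. Applying \eqref{eq:BE} at $x_1$ and at $-x_1$ gives $\hat\lambda_1+\hat\lambda_2\ge1-C/(\xi\sqrt n)$. Hence $W\ge-C/\xi$.
\end{IEEEproof}

We first use the coarse bound alone to locate the codewords. Pass to a subsequence along which the law of $(\Theta,\rho,\delta)$ converges vaguely to a measure $\pi$ of mass $\pi_0\le1$. For a regular optimum, include $\Delta$ in this vector. By Lemma~\ref{lem:geo} the vector is bounded on $\{\Theta\le R\}$. Integrals of continuous functions over this set therefore converge whenever $\pi[\Theta=R]=0$. We use only such $R$.

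\begin{lemma}\label{lem:mass}
We have $\pi_0=1-p$ and $\int\Theta\,d\pi<\infty$. Along a further subsequence $t_{1,n}$ has a finite limit $t$, and $q_1\tr\delta_1=t$ holds $\pi$-almost everywhere.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:F},
\begin{equation}\label{eq:budget}
\sum_k\alpha_k(\mu_k-\te_k)\le0 .
\end{equation}
Lemma~\ref{lem:coarse} with $b=0$ thus gives $\E W\le C$, and hence $\E[\min\{\sqrt n,\Theta\};\,y_1\le\xi]\le C_\xi$. On $\{\Theta\le R\}$ we have $y_1\to0$. It follows that $\int\Theta\,d\pi\le C_\xi$, and that $\Prob[y_1\le\xi,\ \Theta>R]\le C_\xi/R$ for large $n$.

Now apply \eqref{eq:coarse} to each node separately. Let $n\to\infty$, then $R\to\infty$, then $\xi\to\infty$. We obtain
\[
\eps_1\ge\pi_0\te_1+(1-\pi_0),\qquad\eps_2\ge\pi_0\te_2 .
\]
The first inequality says $\pi_0\ge1-p$, and the second says $\pi_0\le1-p$.

On $\{\Theta\le R\}$ we have $t_{1,n}-q_1\tr\delta_1=y_1+O(n^{-1/2})\to0$. This set is nonempty for large $R$ and $n$, so $t_{1,n}$ is bounded. The last claim follows.
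\end{IEEEproof}

We now combine the two bounds. Fix functions $g_1,g_2$ as in Lemma~\ref{lem:sharp}. Fix $b$ and a large $\xi$, and then take $R$ so large that $c_\xi R\ge C_{\xi,b}$. By Lemma~\ref{lem:coarse}, the pairs with $\Theta>R$ contribute at least $-Ce^{-b}-C/\xi$ to $\sqrt n\sum_k\alpha_k(\mu_k-\te_k)$.

To the pairs with $\Theta\le R$ apply Lemma~\ref{lem:sharp} with $h=h_k$, separately for each value of the side information. After averaging and weighting by $\sqrt n\alpha_k$, the term $(1+\eta_n)e^{h_k}$ costs at most $(1-p)q_k+o(1)$. Put $y_k'=t_{k,n}-q_k\tr\delta_k$, which tends to zero on this set. The probability on the right side of Lemma~\ref{lem:sharp} is
\begin{align*}
&\Prob\Big[U\le z_k\sqrt{V_k}+\frac{y_k'}{q_k}+\frac{g_k(T)+\Gamma-\eta_n}{\sqrt n}\Big]\\
&\qquad=\Phi\Big(z_k+\frac{y_k'}{\sigma_k}\Big)+\frac{f_k}{\sqrt n}\Big(\E_{\Xi_k}g_k(\delta_k+\Xi_k)+1+\gE-\chi_k(\delta_k)+o(1)\Big),
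\end{align*}
uniformly. Here Lemma~\ref{lem:llt}(c) handles the unshifted threshold. The shift contributes the integral of $\dens_n$ over an interval of signed length $(g_k(T)+\Gamma-\eta_n)/\sqrt n$, which is evaluated by parts (a) and (b) and $\E|\Gamma|<\infty$.

We have $y_1'+y_2'=(\theta+\rho)/\sqrt n$, $F(y_1',-y_1')\ge0$, and $\partial F/\partial y_2=1$ at the origin. Hence $\sqrt nF(y')\ge\theta+\rho-o(1)$. Letting $n\to\infty$ in \eqref{eq:budget}, multiplied by $\sqrt n$, yields
\[
\int_{\Theta\le R}\Big[\theta+\rho+\sum_kq_k\big(\E_{\Xi_k}g_k(\delta_k+\Xi_k)+1+\gE-\chi_k(\delta_k)\big)\Big]d\pi\le(1-p)\sum_kq_k+Ce^{-b}+\frac C\xi .
\]
Let $R\to\infty$, which is allowed since $\int\Theta\,d\pi<\infty$. Then let $b,\xi\to\infty$ and divide by $\pi_0=1-p$. By the Donsker-Varadhan formula, $D(r_k\|\psi_k)$ is the supremum of $\int g_kr_k$ over the admissible $g_k$. We conclude that
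\[
\theta\le\sum_kq_k\theta_k-\E\rho,
\]
where $\theta_k$ and the expectation refer to the probability measure $\pi/(1-p)$.

Since $\rho\ge0$, Lemma~\ref{lem:var} bounds $\theta$ by a constant. In view of \eqref{eq:hyp}, this proves (i). For a regular optimum, Lemmas~\ref{lem:geo} and~\ref{lem:mass} show that $\Delta$ is square-integrable, and that $\Delta\in\cT_t$ and $\rho\ge\tr(\Psi\Delta Q^+\Delta)$ almost surely. Lemma~\ref{lem:var} then gives
\[
\theta-\sum_kq_k\log((1-p)f_k)\le B(t)\le B^*,
\]
which proves (ii). In (iii), the choice of $h_1$ makes $t_{1,n}$ converge to the prescribed $t$, so the bound is $B(t)$. \hfill$\blacksquare$

\section{Discussion}

By Lemma~\ref{lem:F}, no message pairs are abandoned exactly when
\[
\frac{\sigma_1(1-\eps_1)}{\varphi(\Phi^{-1}(\eps_1))}\ge\frac{\sigma_2\,\eps_2}{\varphi(\Phi^{-1}(\eps_2))}.
\]
For $\eps_1=\eps_2=\eps$ this reads $\eps\le\sigma_1/(\sigma_1+\sigma_2)$. Beyond this threshold, the $\sqrt n$ coefficient in Theorem~\ref{thm} is strictly larger than $\sum_kq_k\sqrt{V_k}\,\Phi^{-1}(\eps_k)$, the value suggested by two single-user normal approximations.

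For $\eps_1+\eps_2>1$ even the first term can fail. The relay may serve only node 2 on a fraction of the pairs between $1-\eps_2$ and $\eps_1$, and only node 1 on the rest. Gaussian random coding within each class then approaches both single-user capacities at once.

The last term of \eqref{eq:B} has the same form as the weighted rate sum problem of \cite{WOBSB}. Its input is the fluctuation of the Gram matrix, its channels are $\cL_k$, and its noise covariances are $\cK_k$. The restriction to $\cT_0$ excludes random transfers of rate between the nodes. We can say exactly when this fluctuation is needed.

\begin{proposition}
In Theorem~\ref{thm}(ii) let $p=0$. Codes whose codewords all share one Gram matrix attain $B^*$ if and only if $\rank Q^*=1$.
\end{proposition}
\begin{IEEEproof}
Such codes correspond to a deterministic $\Delta$ in both directions of the proof. They therefore attain $B^*$ exactly when $\Omega=0$ is optimal in \eqref{eq:B}. By concavity, this means that $\sum_kq_k\langle\delta_k,\cK_k^{-1}\delta_k\rangle\le\langle\Delta,\cA\Delta\rangle$ for all $\Delta\in\cT_0$, where $\delta_k=\cL_k\Delta$.

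If $\rank Q^*=1$, then $\delta_k=uw^H+wu^H$ with $u$ spanning $\ran J_k$. The condition $\tr\delta_k=0$ gives $u^H\delta_ku=0$. Hence $\cK_k\delta_k=\delta_k$, and the inequality holds.

If $\rank Q^*\ge2$, a dimension count gives a nonzero $\Delta\in\cT_0$ supported on $\ran Q^*$. Then $\langle\Delta,\cA\Delta\rangle=\sum_kq_k|\delta_k|^2>0$, and each $\delta_k$ is supported on $\ran J_k$. The definition of $\cK_k$ gives $\langle\delta_k,\cK_k^{-1}\delta_k\rangle\ge|\delta_k|^2+\tr(\delta_kJ_k\delta_kJ_k)$. The last term is positive for some $k$, so the inequality fails.
\end{IEEEproof}

The regularity condition excludes few channels.

\begin{proposition}
For fixed $P,q_1,q_2>0$, the optimum is regular for Lebesgue-almost all $H=(H_1,H_2)$.
\end{proposition}
\begin{IEEEproof}
For $A\succ0$ let $\phi(A)=\max_{Q\succeq0}[R_\Sigma(Q)-\tr(AQ)]$. Call $(H,A)$ good if the maximizer $Q$ is unique and $\ker Q\cap\ker(A-\nabla R_\Sigma(Q))=\{0\}$. The function $\phi$ is convex. By Alexandrov's theorem it has a second-order expansion at almost every $A$.

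At such an $A$ the maximizer is unique, since $-Q$ is a subgradient. Suppose a unit vector $u$ lies in both kernels. For small $s>0$ we then have $\phi(A+suu^H)=\phi(A)$, while testing with $Q+csuu^H$ gives $\phi(A-suu^H)\ge\phi(A)+c's^2$ with $c'>0$. This contradicts the expansion. So $(H,A)$ is good for almost every $A$.

For an invertible $T$, $(HT,I)$ is good exactly when $(H,(TT^H)^{-1})$ is. By Fubini's theorem, the set $\mathcal E$ of $H$ for which $(H,I)$ is not good is null. It is semialgebraic because the optimality conditions are rational, so it has less than full dimension.

Let $H\ne0$ have an irregular optimum with multiplier $\omega$. Then $H'=H/\sqrt\omega\in\mathcal E$. Moreover $\omega=\sum_kq_k\tr J_k/P$, and the $J_k$ are determined semialgebraically by the problem $(H',I)$. So $H$ lies in a semialgebraic image of $\mathcal E$. Such maps do not increase dimension \cite[Sec.~2.8]{BCR}.
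\end{IEEEproof}

The constants can be checked against the scalar case. For $p=0$ and a single-antenna node with signal-to-noise ratio $s$,
\[
d_k+\tfrac12\log\cK_k=\frac{6+6s+4s^2+s^3}{6(1+s)^2(2+s)}\,z_k^2+\frac{s(5s+9)}{6(1+s)(2+s)}+\frac12\log\frac{4\pi s}{(1+s)^2}-\gE .
\]
This agrees with the random coding expansion of \cite{Tar} at real block length $2n$.

\section{Conclusion}

We refined the capacity theorem of \cite{WOBSB} for fixed error probabilities with $\eps_1+\eps_2<1$. Between the two single-user optima, the best weighted sum of logarithmic message sizes is now known up to $O(1)$, and up to $o(1)$ at regular points. The codes that attain it may abandon one node on part of the message pairs and may randomize the Gram matrix on the rest. We did not determine the constant at irregular points. The expansion also remains open if $\eps_1+\eps_2\ge1$, if one rate is zero, or if $p>0$ and node 2 is already at its single-user capacity.

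\begin{thebibliography}{19}

\bibitem{OSBB} T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, pp.~454--458, 2008.

\bibitem{Tun} E.~Tuncel, ``Slepian-Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{BOSB} I.~Bjelakovi\'c, T.~J. Oechtering, C.~Schnurr, and H.~Boche, ``On the strong converse for the broadcast capacity region of two-phase bidirectional relaying,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.

\bibitem{WOBSB} R.~F. Wyrembelski, T.~J. Oechtering, I.~Bjelakovi\'c, C.~Schnurr, and H.~Boche, ``Capacity of Gaussian MIMO bidirectional broadcast channels,'' arXiv:0803.3773, 2008.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.

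\bibitem{Pol} Y.~Polyanskiy, ``On dispersion of compound DMCs,'' in \emph{Proc. Allerton Conf.}, 2013.

\bibitem{ST} J.~Scarlett and V.~Y.~F. Tan, ``Second-order asymptotics for the Gaussian MAC with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.

\bibitem{Tan} V.~Y.~F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583, 2026.

\bibitem{Mou} P.~Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.

\bibitem{YKE} R.~C. Yavas, V.~Kostina, and M.~Effros, ``Third-order analysis of channel coding in the small-to-moderate deviations regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{Tar} G.~Taricco, ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212, 2026.

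\bibitem{AW} R.~Ahlswede and J.~Wolfowitz, ``The structure of capacity functions for compound channels,'' in \emph{Probability and Information Theory}, Lecture Notes in Math., vol.~89. Springer, 1969.

\bibitem{YCDP} W.~Yang, G.~Caire, G.~Durisi, and Y.~Polyanskiy, ``Optimum power control at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.

\bibitem{Khan} A.~Khan, ``The CRB--rate region of MIMO integrated sensing and communication: Exact structure and second-order asymptotics in the coherence length,'' arXiv:2612.27528, 2026.

\bibitem{TT} M.~Tomamichel and V.~Y.~F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.

\bibitem{Sid} Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.

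\bibitem{Mul} A.~Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.

\bibitem{Pet} V.~V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\end{thebibliography}

\end{document}
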